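# The lifetimes for which faster modulation always reduces the fluctuations of an infinite-server queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molecules are produced by a Poisson process whose rate follows a stationary background process run at speed $c$. Their lifetimes are i.i.d., positive and of finite mean. We determine all lifetime distributions for which the stationary number of molecules decreases in convex order as $c$ grows, whatever the background. This is an infinite-server form of a question of Ross. The property holds exactly when the residual lifetime is self-decomposable. It thus holds for exponential lifetimes, and for gamma lifetimes exactly up to shape $4$. If only reversible backgrounds are admitted, or only finite birth–death chains with arbitrary production rates, the class grows by exactly one family: the uniform distributions on $(0,b)$.

## 1. Introduction

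The rate at which a cell produces a molecular species depends on variables that are themselves random, such as the state of a promoter. A standard model lets the production rate be $\lambda_{J(t)}$, with $J(\cdot)$ a finite Markov chain called the *background process*, and gives each molecule an independent lifetime. The number of molecules is then a Markov-modulated infinite-server queue.

For exponential lifetimes, Anderson, Blom, Mandjes, Thorsdottir and De Turck [1] multiplied the production rates by $N$ and the speed of the background by $N^\alpha$. Their functional central limit theorem shows fluctuations of order $N^{\max\{1/2,\,1-\alpha/2\}}$. In the limit, a faster background therefore means less noise. We ask when this is an exact law, valid at every system size, at every speed, and for every convex measure of noise.

Let $M_c$ be the stationary number of molecules when a stationary production rate of finite mean is run at speed $c$. The lifetimes are distributed as a positive random variable $S$ of finite mean. The mean of $M_c$ does not depend on $c$. We call the queue *monotone* if $\mathbb E\,\phi(M_c)$ is nonincreasing in $c$ for every convex $\phi$.

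Monotonicity can fail by resonance. With constant lifetimes and a sinusoidal rate of uniform phase, $M_c$ is Poisson when a lifetime covers one period, and is more variable when it covers one and a half.

Our main results classify the lifetimes for which no failure is possible. Let $R$ be the residual lifetime, with density $\mathbb P(S>t)/\mathbb ES$. It is *self-decomposable* if for each $c>1$ there is a random variable $Z_c$, independent of $R$, with $cR\overset{\rm d}{=}R+Z_c$.

- The queue is monotone for every stationary background if and only if $R$ is self-decomposable. Finite Markov backgrounds already force this condition (Theorem 3.1).
- The queue is monotone for every reversible stationary background if and only if $R$ is self-decomposable or $S$ is uniform on an interval $(0,b)$. Finite birth–death backgrounds, with production rates in arbitrary order, already force this condition (Theorem 5.1).

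In particular, the stationary version of the model of [1] is monotone for every background. Gamma lifetimes have this property exactly when their shape is at most $4$, and Weibull lifetimes exactly when their shape is at most $1$.

The second result is the less expected one. A reversible Markov background has a nonincreasing autocovariance, so the variance of $M_c$ is nonincreasing for *all* lifetimes. The obstruction lies in rare paths. We construct a birth–death chain whose relevant rare paths climb a slope at unit speed and then descend at unit speed, on the same side of the summit or on the other. Monotonicity then yields a comparison of $cR$ with translated, reflected and folded copies of $R$, which we solve completely.

The effect of speeding up a modulated input was first raised by Ross [11], for the single-server queue. Rolski [10] proved that Poisson input is the best case there. Monotonicity in the speed has been proved under positive dependence conditions on the background, such as stochastic monotonicity; see [2, 4, 9], and [8] for shot noise. Recently Shmalo [14] gave finite-state counterexamples for the single-server mean workload, along with a criterion on the service times for a light-traffic version of the question. To our knowledge, no characterization for the convex order in the infinite-server queue was available.

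Two of our tools have older roots. The separation argument of Section 3 parallels the convolution criterion for comparing location experiments, discussed in [7]. The fact that a reversible process climbs along the time reversal of its descent is a basic principle of Freidlin–Wentzell theory [5].

Section 2 introduces the model and three tools. Section 3 treats general backgrounds. Section 4 builds the birth–death chain, and Section 5 uses it to settle the reversible case. Section 6 discusses the results and works out examples.

## 2. The model and the tools

*Model.* An *environment* is a measurable, strictly stationary process $(\lambda(t))_{t\in\mathbb R}$ with $\lambda(t)\ge0$ and $\mathbb E\lambda(0)<\infty$. It is *reversible* if $\lambda(-\,\cdot)$ has the same finite-dimensional distributions as $\lambda(\cdot)$.

It is a *Markov environment* if $\lambda(t)=\lambda_{J(t)}$, where $J$ is a stationary irreducible Markov chain on a finite set, with generator $Q=(q_{ij})$ and invariant distribution $\pi$. If moreover the states are consecutive integers and $q_{ij}=0$ for $|i-j|>1$, we speak of a *birth–death environment*. Such an environment is reversible. No ordering of the $\lambda_i\ge0$ is assumed.

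Lifetimes are i.i.d. copies of $S$, independent of everything else, with $\mathbb P(S>0)=1$ and $\mathbb ES<\infty$. The residual lifetime $R$ has density
$$g(t)=\mathbb P(S>t)/\mathbb ES,\qquad t\ge0 .$$

*Speed.* Given $\lambda$, molecules arrive on the whole real line as a Poisson process of intensity $\lambda(ct)$, where $c>0$. Let $M_c$ be the number present at time $0$. Let $\nu_c$ be the law of $cR$. For an absolutely continuous probability measure $\nu$ put
$$X(\nu)=\int\lambda(-t)\,\nu({\rm d}t),\qquad X_c=X(\nu_c).$$
Then
$$\text{given }\lambda,\quad M_c\text{ is Poisson with mean }\mathbb ES\cdot X_c. \tag{2.1}$$

For integrable variables with equal means, the convex order $X\le_{\rm cx}X'$ is equivalent to $\mathbb E(X-x)^+\le\mathbb E(X'-x)^+$ for all $x$. The queue is *monotone* in a given environment if $M_{c'}\le_{\rm cx}M_c$ whenever $c'>c$.

The functional $\Phi_x(\nu)=\mathbb E(X(\nu)-x)^+$ has three properties.

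- **(P1)** Its value at a mixture is at most the average of its values, by Jensen's inequality.
- **(P2)** It is invariant under translations of $\nu$. In a reversible environment it is also invariant under reflections.
- **(P3)** It is Lipschitz, with constant $\mathbb E\lambda(0)$, for the $L^1$ distance between densities.

Throughout, $\|f\|$ is the supremum norm. Our first tool removes the Poisson noise.

**Lemma 2.1.** *If $X_{c'}\le_{\rm cx}X_c$, then $M_{c'}\le_{\rm cx}M_c$. Conversely, if $M_{c'}\le_{\rm cx}M_c$ holds in the environment $N\lambda$ for every $N\in\mathbb N$, then $X_{c'}\le_{\rm cx}X_c$ in the environment $\lambda$.*

*Proof.* Let $P_y$ be Poisson with mean $y$, and let $\phi(k)=(k-x)^+$. The second derivative of $y\mapsto\mathbb E\phi(P_y)$ is $\mathbb E[\phi(P_y+2)-2\phi(P_y+1)+\phi(P_y)]\ge0$. This gives the first claim. In the environment $N\lambda$, the count divided by $N\,\mathbb ES$ converges in $L^1$ to $X_c$ as $N\to\infty$, which gives the second. ∎

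The second tool turns inequalities into mixture representations.

**Lemma 2.2.** *(a) Let $\nu,\nu'$ be probability measures on $\mathbb R$. Suppose that $\int f\,{\rm d}\nu'\le\sup_u\int f(u+t)\,\nu({\rm d}t)$ for all continuous $f$ of compact support. Then $\nu'=\rho*\nu$ for a probability measure $\rho$.*

*(b) Let $(\mu_\gamma)$ be a weakly continuous family of probability measures on a compact interval $I$, indexed by a compact metric space. Suppose that a probability measure $\nu'$ on $I$ satisfies $\int f\,{\rm d}\nu'\le\max_\gamma\int f\,{\rm d}\mu_\gamma$ for all $f\in C(I)$. Then $\nu'$ is a mixture of the $\mu_\gamma$.*

*Proof.* (a) The set $\{\rho*\nu:\rho\ge0,\ \rho(\mathbb R)\le1\}$ is convex. It is weak-$*$ compact in $C_0(\mathbb R)^*$, because convolution with $\nu$ is weak-$*$ continuous. If $\nu'$ lay outside this set, the Hahn–Banach theorem would give a strictly separating $f\in C_0(\mathbb R)$. By uniform approximation $f$ could be taken of compact support, contrary to the hypothesis. Comparing masses gives $\rho(\mathbb R)=1$.

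(b) The mixtures form a convex, weakly compact set, and the same argument applies. ∎

The third tool is Bernstein's inequality for martingales.

**Lemma 2.3** ([6, Lemma 2.1]). *Let $W$ be a square-integrable martingale with $W(0)=0$, jumps of absolute size at most $a$, and predictable variation $\langle W\rangle_T\le v$. Then, for $x>0$,*
$$\mathbb P\Big(\sup_{t\le T}|W(t)|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2(v+ax)}\Big).$$

## 3. A criterion for general background processes

In this section we identify the lifetimes that make the queue monotone in every environment.

*Sufficiency.* Let $R$ be self-decomposable and $c'>c$. Then $\nu_{c'}$ is a mixture of translates of $\nu_c$. By (P1) and (P2), $\Phi_x(\nu_{c'})\le\Phi_x(\nu_c)$ for all $x$. Lemma 2.1 shows that the queue is monotone.

*Necessity.* Since $\mathbb P(M_c=0)=\mathbb E(1-M_c)^+$, a monotone queue has a nonincreasing probability of being empty. We use only this consequence. Fix $c>1$ and suppose that $\mathbb P(M_c=0)\le\mathbb P(M_1=0)$ in every Markov environment.

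Let $f$ be continuous with period $L$, and put $F_c(u)=\mathbb Ef(u+cR)$. Let $J$ move around $\mathbb Z/n\mathbb Z$, jumping from $i$ to $i+1$ at rate $n/L$. For $\theta>0$ take
$$\lambda_i=\theta\,\big(\|f\|-f(-Li/n)\big)/\mathbb ES .$$
Backward in time, the jumps of $J$ form a Poisson process of rate $n/L$, independent of $J(0)$. By the law of large numbers, the process $(-LJ(-t)/n)_{t\ge0}$ converges in distribution, modulo $L$ and locally uniformly, to $(U+t)_{t\ge0}$, with $U$ uniform on $[0,L]$. Hence, by (2.1),
$$\mathbb P(M_c=0)\to e^{-\theta\|f\|}\,\mathbb E e^{\theta F_c(U)}\qquad(n\to\infty),$$
and likewise at speed $1$. Thus $\mathbb Ee^{\theta F_c(U)}\le\mathbb Ee^{\theta F_1(U)}$. Taking $\theta$-th roots and letting $\theta\to\infty$ gives $\max F_c\le\max F_1$. In particular,
$$\mathbb Ef(cR)\le\sup_u\mathbb Ef(u+R). \tag{3.1}$$

Now let $f$ be continuous with compact support, and apply (3.1) to $f_L=\sum_{k\in\mathbb Z}f(\cdot+kL)$. Given $\varepsilon>0$, choose $T$ with $\mathbb P(R>T)\le\varepsilon$. For large $L$, the function $f_L$ agrees on each interval $[u,u+T]$ with a single translate of $f$. Therefore
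$$\sup_u\mathbb Ef_L(u+R)\le\sup_u\mathbb Ef(u+R)+2\varepsilon\|f\| .$$
Also $\mathbb Ef_L(cR)\to\mathbb Ef(cR)$ as $L\to\infty$. So (3.1) holds for $f$, and Lemma 2.2(a) yields $cR\overset{\rm d}{=}R+Z_c$.

*A single test.* The conditions for all $c>1$ can be merged into one. This is a form of the classical Laplace transform criterion for self-decomposability [15, Ch. V], and we give the short argument.

Let $S^*$ be the length-biased lifetime, with law $t\,\mathbb P(S\in{\rm d}t)/\mathbb ES$. Put $\hat g(s)=\mathbb Ee^{-sR}=(1-\mathbb Ee^{-sS})/(s\,\mathbb ES)$ and
$$\Psi(s)=\frac{\mathbb Ee^{-sS^*}}{\mathbb Ee^{-sR}}=\frac{s\,\mathbb E[Se^{-sS}]}{1-\mathbb Ee^{-sS}}=1+\frac{s\hat g'(s)}{\hat g(s)} . \tag{3.2}$$
Note that $\Psi(0+)=1$. If $\Psi$ is completely monotone, then by Bernstein's theorem it is the Laplace transform of a probability measure. In that case
$$\frac{\hat g(cs)}{\hat g(s)}=\exp\Big(\int_1^c(\Psi(us)-1)\,\frac{{\rm d}u}{u}\Big)$$
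is the transform of a compound Poisson law, and $R$ is self-decomposable.

Conversely, let $R$ be self-decomposable. Then $Z_c\ge0$, because $0$ is the left end of the support of $R$. The transform $\hat g(cs)/\hat g(s)$ of $Z_c$ tends to $1/c$ as $s\to\infty$, so $Z_c$ has an atom of mass $1/c$ at zero. Hence
$$\frac1{c-1}\Big(\frac{\hat g(cs)}{\hat g(s)}-\frac1c\Big)$$
is completely monotone. So is its pointwise limit as $c\downarrow1$, which is $\Psi$.

We have proved the first main result.

**Theorem 3.1.** *Let $S$ be positive with finite mean. The following are equivalent.*

1. *The queue is monotone in every environment.*
2. *The queue is monotone in every Markov environment.*
3. *$\mathbb P(M_c=0)$ is nonincreasing in $c$ in every Markov environment.*
4. *$R$ is self-decomposable.*
5. *$\Psi$ is completely monotone; that is, $S^*\overset{\rm d}{=}R+Z$ with $Z\ge0$ independent of $R$.*

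## 4. An inequality for birth–death backgrounds

The cyclic chains of Section 3 are far from reversible. We now derive a substitute for (3.1) that uses birth–death chains only. For $p\in\mathbb R$, let $\Gamma_p$ consist of the following maps, with $u,\tau\in\mathbb R$ arbitrary:

| name | map | restriction |
|---|---|---|
| increasing line | $t\mapsto u+t$ | |
| decreasing line | $t\mapsto u-t$ | |
| upward fold | $t\mapsto y+\lvert t-\tau\rvert$ | $y\ge p$ |
| downward fold | $t\mapsto y-\lvert t-\tau\rvert$ | $y\le p$ |

These are the unit-speed paths that first approach $p$ and then move away from it.

Fix $B\ge1$, $T\ge1$ and $\delta\in(0,\frac14)$, and put $K=80T/\delta^2$. For $n\ge3$ and $i\ge0$ define
$$r_i=K(n+i),\qquad y_0=0,\qquad y_{i+1}=y_i+1/r_i,\qquad y_{-i}=-y_i .$$
Let $m$ be the first index with $y_m\ge B$. Let $J$ be the stationary birth–death chain on $\{-m,\dots,m\}$ with rates
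$$q_{0,\pm1}=\tfrac12r_0,\qquad q_{\pm i,\pm(i+1)}=2r_i\quad(1\le i<m),\qquad q_{\pm i,\pm(i-1)}=r_{i-1}\quad(1\le i\le m).$$
Detailed balance gives $\pi_{\pm i}=2^{i-2}\pi_0$ for $i\ge1$. Put $Y(t)=y_{J(t)}$. We call two functions *close* if, after truncation of their values to $[-B,B]$, they differ by at most $6\delta$ on $[0,T]$.

**Lemma 4.1.** *(a) For each $\tau\in[0,T]$, the probability that $Y$ is close to $t\mapsto t-\tau$ is at least $\pi_0/5$.*

*(b) The probability that $Y$ is close to no element of $\Gamma_0$ is at most $Cn4^{-n}\pi_0$, where $C$ does not depend on $n$.*

*Proof.* The drift of $|Y|$ equals $1$ in every state except $\pm m$, where it equals $-1$. Hence
$$W(t)=|Y(t)|-|Y(0)|-t+2\int_0^t1\{|J(u)|=m\}\,{\rm d}u$$
is a martingale. This identity exhibits $|Y|$ as the Skorokhod reflection of $|Y(0)|+t+W(t)$ at the upper barrier $y_m$. The reflection map is $2$-Lipschitz in the supremum norm, so
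$$\big|\,|Y(t)|-\min\{|Y(0)|+t,\,y_m\}\big|\le2\sup_{u\le t}|W(u)| . \tag{4.1}$$

Call a time $t$ *irregular* if there is $u\in[0,T]$ such that $|J|\ge|J(t)|$ on $[t,t+u]$ and
$$\big|\,|Y(t+u)|-\min\{|Y(t)|+u,\,y_m\}\big|>\delta .$$
Otherwise call it *regular*. Start the chain in $\pm i$, and stop $W$ when $|J|$ first falls below $i$. The stopped martingale has jumps of size at most $2/r_i$. Its predictable variation grows at rate at most $4/r_i$. By (4.1) and Lemma 2.3,
$$\mathbb P\big(0\text{ is irregular}\mid J(0)=\pm i\big)\le2\exp\Big(-\frac{\delta^2r_i}{8(4T+\delta)}\Big)\le2\cdot4^{-n-i}. \tag{4.2}$$
The chain was designed so that this bound decays in $i$ faster than $\pi_i$ grows.

(a) Given $J(\tau)=0$, the forward and backward paths from $\tau$ are independent copies of the chain started in $0$. If time $0$ is regular for such a copy, then its sign is constant on $(\delta,T]$. By symmetry and (4.2), regularity with a prescribed sign has probability at least $\frac12-4^{-n}$. Prescribe the sign $+$ forward and $-$ backward. On this event $Y$ is close to $t\mapsto t-\tau$. Finally, $(\frac12-4^{-n})^2\ge\frac15$.

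(b) In stationarity, jumps into state $i$ occur at rate $\pi_i|q_{ii}|\le3\pi_ir_{|i|}$. By the strong Markov property and (4.2), the probability that time $0$ or some jump time in $[0,T]$ is irregular is at most
$$\sum_i\pi_i\,(1+3Tr_{|i|})\cdot2\cdot4^{-n-|i|}=O(n4^{-n})\,\pi_0 .$$
By reversibility, the same bound holds for the chain run backward from time $T$. We work outside these two exceptional events, and outside the null event of a jump at $0$ or $T$.

Let $[\tau,\tau')\subset[0,T]$ be a maximal interval on which $J$ is constant and $|J|$ takes its minimum over $[0,T]$. Put $y=|Y(\tau)|$ and $h(u)=\min\{y+u,y_m\}$. The time $\tau$ is regular forward, and $\tau'$ is regular backward. Hence
$$\big||Y(t)|-h(t-\tau)\big|\le\delta\ \text{ on }[\tau,T],\qquad\big||Y(t)|-h(\tau'-t)\big|\le\delta\ \text{ on }[0,\tau').$$
Letting $t\uparrow\tau'$ in the first bound gives $h(\tau'-\tau)-h(0)\le\delta$. As $h$ is concave and nondecreasing, it follows that $0\le h(\tau'-t)-h(\tau-t)\le\delta$ for $t\le\tau$. Therefore
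$$\big||Y(t)|-h(|t-\tau|)\big|\le2\delta\qquad\text{on }[0,T].$$

If $y>0$, the sign of $Y$ is constant on $[0,T]$, and $Y$ is close to a fold in $\Gamma_0$.

If $y=0$, the sign of $Y$ is constant on each side of $[\tau-2\delta,\tau+2\delta]$ within $[0,T]$. Let $\gamma(t)=\pm|t-\tau|$, with the corresponding sign on each side of $\tau$ (either sign if that side is empty). All four choices of signs give elements of $\Gamma_0$. On $[\tau-2\delta,\tau+2\delta]\cap[0,T]$ we have $|Y|\le4\delta$ and $|\gamma|\le2\delta$. So $Y$ is close to $\gamma$. ∎

Although $\pi_0$ is tiny, the convex order is sensitive to events of this probability. This gives the required inequality.

**Proposition 4.2.** *Let $c>1$, and suppose that $M_c\le_{\rm cx}M_1$ in every birth–death environment. Let $p\ge0$, and let $f$ be continuous on $\mathbb R$, constant near $-\infty$ and constant near $+\infty$. Then*
$$\mathbb Ef(cR)\le\sup_{\gamma\in\Gamma_p}\mathbb Ef(\gamma(R)). \tag{4.3}$$

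*Proof.* Call the right-hand side $A$, and suppose that $\mathbb Ef(cR)=A+3\eta$ with $\eta>0$. Choose:

- $B\ge1$ such that $f$ is constant on $(-\infty,p-B]$ and on $[p+B,\infty)$;
- $T\ge\max\{1,p\}$ such that $2\|f\|\,\mathbb P(cR>T)\le\eta/2$;
- $\delta\in(0,\frac14)$ such that $f$ varies by at most $\eta/2$ over distances up to $6\delta$.

Consider the birth–death environment defined by $\lambda(-t)=\|f\|+f(p+Y(t))$, and put $x=\|f\|+A+\eta\ge0$.

If $Y$ is close to some $\gamma\in\Gamma_0$, then $X_1\le x$, because $p+\gamma\in\Gamma_p$. If $Y$ is close to $t\mapsto t-p$, then $X_c\ge x+\eta$. Since always $X_1\le2\|f\|$, Lemma 4.1 gives, for large $n$,
$$\mathbb E(X_1-x)^+\le2\|f\|\,Cn4^{-n}\pi_0<\eta\,\pi_0/5\le\mathbb E(X_c-x)^+ .$$
Each multiple $N\lambda$ is again a birth–death environment, so this contradicts Lemma 2.1. ∎

## 5. A criterion for reversible background processes

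We first show that uniform lifetimes make the queue monotone in every reversible environment. Multiplying $S$ by a constant only rescales $c$ and the production rates, so let $S$ be uniform on $(0,1)$. Then $g(t)=2(1-t)$ on $[0,1]$. Write $\check g(t)=g(1-t)$ for the density of $1-R$.

The density of $(1+\varepsilon)R$ has mass $O(\varepsilon^2)$ outside $[0,1]$. On $[0,1]$ it equals
$$\frac2{1+\varepsilon}-\frac{2t}{(1+\varepsilon)^2}=(1-\varepsilon)\,g(t)+\varepsilon\,\check g(t)+O(\varepsilon^2).$$
Dilation preserves $L^1$ distances between densities. So (P1)–(P3) give
$$\Phi_x(\nu_{(1+\varepsilon)c})\le\Phi_x(\nu_c)+O(\varepsilon^2),$$
uniformly in $c$. For $c'>c$, apply this $k$ times with $(1+\varepsilon)^k=c'/c$. The total error is $O(1/k)$. Hence $X_{c'}\le_{\rm cx}X_c$, and the queue is monotone.

For the converse, assume from now on that the queue is monotone in every birth–death environment. Then (4.3) holds for all $c>1$. We distinguish three cases.

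### Case 1: $S$ is unbounded

We show that (4.3) implies (3.1). Let $f$ be continuous with support in $[-p,p]$, and put $A=\sup_u\mathbb Ef(u+R)$. Letting $u\to\infty$ shows that $A\ge0$.

Given $\varepsilon>0$, choose $T$ with $\mathbb P(R>T)\le\varepsilon$. As $R$ is unbounded, there is $H\ge0$ with $H\,\mathbb P(R>T+p+1)\ge\|f\|$. Let $\kappa:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\tilde f=f-H\kappa$. Then $\mathbb E\tilde f(cR)=\mathbb Ef(cR)$. We bound $\mathbb E\tilde f(\gamma(R))$ for $\gamma\in\Gamma_p$.

- For an increasing line it is at most $A$. For an upward fold it is $0$.
- A downward fold with $\tau\ge T$ agrees on $[0,T]$ with an increasing line. The value is at most $A+2\varepsilon\|f\|$.
- A decreasing line with $u\ge T+p$ is at least $p$ on $[0,T]$. The value is at most $\varepsilon\|f\|$.
- Every other $\gamma$ satisfies $\gamma(t)\le T+p-t$. The value is at most $\|f\|-H\,\mathbb P(R>T+p+1)\le0$.

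Letting $\varepsilon\downarrow0$ in (4.3) gives (3.1). By Lemma 2.2(a), $R$ is self-decomposable.

### Preparation for bounded $S$

In the remaining cases we normalize the essential supremum of $S$ to $1$. Then $g>0$ on $[0,1)$ and $g=0$ beyond. Let $c=1+\varepsilon$ with $0<\varepsilon<\frac14$.

Restricted to $[0,1]$, the elements of $\Gamma_p$ form a closed set of $1$-Lipschitz functions. Call $\gamma\in\Gamma_p$ *admissible* if $\gamma([0,1])\subset[0,c]$. The admissible maps form a compact subset of $C[0,1]$. We claim that
$$\nu_c\text{ is a mixture of the laws of }\gamma(R),\ \ \gamma\in\Gamma_p\text{ admissible}. \tag{5.1}$$

Indeed, extend $f\in C[0,c]$ by constants, and let $D(y)=\min\{1,{\rm dist}(y,[0,c])\}$. Applying (4.3) to $f-HD$ gives $\gamma_H\in\Gamma_p$ with
$$\mathbb Ef(\gamma_H(R))-H\,\mathbb ED(\gamma_H(R))\ge\mathbb Ef(cR)-1/H .$$
As $H\to\infty$, this forces $\mathbb ED(\gamma_H(R))\to0$. The $\gamma_H$ are therefore bounded on $[0,1]$, and a subsequence converges uniformly. The limit $\gamma$ is admissible because $g>0$ on $[0,1)$, and it satisfies $\mathbb Ef(\gamma(R))\ge\mathbb Ef(cR)$. Lemma 2.2(b) gives (5.1).

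The admissible lines are $u+t$ and $u+1-t$ with $0\le u\le\varepsilon$. The image of $[0,1]$ under a fold is an interval of length at least $\frac12$. Two choices of $p$ therefore leave very few folds.

- **Choice $(+)$:** $p=\frac12-\varepsilon$. No downward fold is admissible. Admissible upward folds take values in $[\frac12-\varepsilon,1+\varepsilon]$, and are within $O(\varepsilon)$ of $\frac12+|t-\frac12|$.
- **Choice $(-)$:** $p=\frac12+2\varepsilon$. No upward fold is admissible. Admissible downward folds take values in $[0,\frac12+2\varepsilon]$, and are within $O(\varepsilon)$ of $\frac12-|t-\frac12|$.

Let $a_\varepsilon$ and $b_\varepsilon$ denote the total weights in (5.1) of the decreasing lines and of the folds, respectively.

### Case 2: $S$ is constant

Here $R$ is uniform on $(0,1)$, and $\nu_c$ has density $1/c$ on $(0,c)$. Use choice $(+)$.

The lines contribute the constant density $1-b_\varepsilon$ on $(\varepsilon,1)$. The folds contribute nothing on $(\varepsilon,\frac12-\varepsilon)$. Hence $1-b_\varepsilon=1/c$. It follows that $b_\varepsilon>0$, and that the folds contribute no mass to $(\varepsilon,1)$.

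But each admissible fold gives positive mass to $(\varepsilon,1)$, since its image is an interval of length at least $\frac12$ inside $[\frac12-\varepsilon,1+\varepsilon]$. So this case cannot occur.

### Case 3: $S$ is bounded and not constant

The variables $\frac12\pm|R-\frac12|$ have densities
$$h_+=(g+\check g)\,1_{(1/2,1)},\qquad h_-=(g+\check g)\,1_{(0,1/2)} .$$
Integrate a function $f\in C^2(\mathbb R)$ against (5.1), and subtract $\mathbb Ef(R)$. For either choice of $p$, Taylor's formula gives
$$\varepsilon\,\mathbb E[(R-v_\varepsilon)f'(R)]=a_\varepsilon\!\int\! f\,(\check g-g)+b_\varepsilon\!\int\! f\,(h_\pm-g)+O\big(\varepsilon(\varepsilon+a_\varepsilon+b_\varepsilon)\big).$$
Here $\varepsilon v_\varepsilon$ is the integral of the shift $u$ over the increasing lines in the mixture, so $v_\varepsilon\in[0,1]$.

Divide by $\varepsilon+a_\varepsilon+b_\varepsilon$ and let $\varepsilon\downarrow0$ along a suitable sequence. We obtain $v\in[0,1]$ and $w,a,b\ge0$ with $w+a+b=1$, such that for all $f\in C^2(\mathbb R)$
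$$w\,\mathbb E[(R-v)f'(R)]=\int f\,\big[a(\check g-g)+b(h_\pm-g)\big]. \tag{5.2}$$
The constants may depend on the choice of sign. Integration by parts gives
$$\mathbb E[(R-v)f'(R)]=\frac{\mathbb E[(S-v)f(S)]+vf(0)}{\mathbb ES}-\int fg , \tag{5.3}$$
so (5.2) is an identity between finite signed measures.

*Choice $(+)$.* Suppose that $w=0$. Then $a(\check g-g)=bg$ a.e. on $(0,\frac12)$. There $\check g\le g$ and $g>0$, so $b=0$, $a=1$ and $\check g=g$. Since $g$ is nonincreasing, it is constant on $(0,1)$, which is excluded. Hence $w>0$. We divide by $w$ and rename the constants $a,b\ge0$.

The right-hand side of (5.2) has no atom at $0$, and $S>0$. So (5.3) forces $v=0$. It follows that $S$ has a density. Thus $g$ is absolutely continuous on $[0,1]$, with $g(1)=0$, and
$$-tg'(t)=g+a(\check g-g)+b(h_+-g)\qquad\text{a.e. on }(0,1). \tag{5.4}$$
On $(0,\frac12)$ the right-hand side is $(1-a-b)g+a\check g$, which tends to $(1-a-b)g(0)$ as $t\downarrow0$. This limit must vanish, because $g'$ is integrable. Thus
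$$a+b=1,\qquad-tg'(t)=a\,\check g(t)\quad\text{a.e. on }(0,\tfrac12). \tag{5.5}$$

*Choice $(-)$.* Denote the constants by $w',a',b'$. If $w'=0$, then $\check g=a'g$ on $(0,\frac12)$. Letting $t\downarrow0$ gives $a'=0$, and hence $\check g=0$ there, which is false. So we may again normalize $w'$ to $1$, and again the constant $v$ vanishes. We find
$$-tg'(t)=(1-a')g+(a'+b')\check g\qquad\text{a.e. on }(0,\tfrac12).$$
Integrability of $g'$ now forces $a'=1$. Comparison with (5.5) gives $a=1+b'\ge1$. Hence $a=1$ and $b=0$.

Equation (5.4) has become
$$-tg'(t)=g(1-t),\qquad0<t<1 . \tag{5.6}$$
In particular $g$ is continuously differentiable on $(0,1)$. By (5.6), the function $tg(t)-(1-t)g(1-t)$ has derivative zero, and it vanishes at $t=\frac12$. So $g(1-t)=tg(t)/(1-t)$. Substituting this in (5.6) gives $g'/g=-1/(1-t)$. Thus $g(t)=2(1-t)$, and $S$ is uniform on $(0,1)$.

Together with Theorem 3.1, the three cases establish the second main result.

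**Theorem 5.1.** *Let $S$ be positive with finite mean. The following are equivalent.*

1. *The queue is monotone in every reversible environment.*
2. *The queue is monotone in every birth–death environment.*
3. *Either $R$ is self-decomposable, or $S$ is uniform on $(0,b)$ for some $b>0$.*

The two alternatives in the last condition exclude each other. A self-decomposable law is infinitely divisible, so it cannot be both bounded and nondegenerate.

## 6. Discussion and examples

For exponential lifetimes of rate $\mu$, we have $\Psi(s)=\mu/(\mu+s)$. In the scaling of [1], the stationary number of molecules therefore decreases in convex order with $\alpha$, for every $N\ge1$ and every background.

Stationarity of the queue is essential here. Starting empty and observing after a time $t>0$ amounts to using the lifetime $\min\{S,t\}$, which is bounded and not uniform. By Theorem 5.1, monotonicity then fails for some birth–death background.

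Both theorems concern all backgrounds in a class at once. They do not decide monotonicity for a given pair of background and lifetime, and the chains in our counterexamples may be large.

### 6.1. Standard lifetime distributions

**Proposition 6.1.** *Gamma lifetimes of shape $a$ satisfy the conditions of Theorem 3.1 if and only if $a\le4$.*

*Proof.* Take the scale to be $1$ and put $z=1+s$. Then (3.2) reads
$$\Psi=\frac{a(z-1)}{z(z^a-1)},\qquad\text{where}\qquad\frac{z^a-1}{z-1}=a\int_0^1(1-u+uz)^{a-1}\,{\rm d}u .$$
We use three standard facts [13]. Products of completely monotone functions are completely monotone. So is the reciprocal of a positive Bernstein function. So is a completely monotone function of a positive Bernstein function.

For $a\le1$ and $k\ge0$, the function $z(z+k)^{a-1}$ has the completely monotone derivative $a(z+k)^{a-1}+k(1-a)(z+k)^{a-2}$. Hence $1/\Psi$ is a Bernstein function of $z$.

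For $1\le a\le2$, the integral shows that $(z^a-1)/(z-1)$ is a Bernstein function. So $\Psi$ is a product of two completely monotone functions.

For $2\le a\le4$, put $\zeta=z^{a/4}$ and write
$$\frac\Psi a=\frac{z-1}{z^{a/2}-1}\cdot z^{a/4-1}\cdot\frac1{\zeta(1+\zeta^2)} .$$
The first two factors are completely monotone. So is the third, since $1/(\zeta(1+\zeta^2))$ is the Laplace transform of $1-\cos t$ and $\zeta$ is a Bernstein function of $z$.

Now let $a>4$, and suppose that $\Psi$ is the Laplace transform of a positive measure. The abscissa of convergence of such a transform, if finite, is a singular point [16, Ch. II, Thm. 5b]. Since $\Psi$ is analytic at every real $z>0$, it must be analytic on ${\rm Re}\,z>0$. But it has a pole at $z=e^{2\pi{\rm i}/a}$, which lies in this half-plane. ∎

*Weibull and Pareto lifetimes.* The densities proportional to $e^{-t^k}$ with $0<k\le1$, and to $(1+t)^{-k}$ with $k>1$, are generalized gamma convolutions and hence self-decomposable [3]. Lifetimes with these survival functions therefore give a monotone queue in every environment. For Weibull shape $k>1$, the tail of $R$ is lighter than $e^{-Ct\log t}$ for every $C$. This is impossible for a nondegenerate infinitely divisible law on $[0,\infty)$ [12, Thm. 26.1], so the property fails.

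*Hyperexponential lifetimes.* A decreasing hazard rate does not suffice. For $\mathbb P(S>t)=\frac1{11}e^{-t}+\frac{10}{11}e^{-100t}$, the function $\Psi$ is the transform of $e^{-t}+100e^{-100t}-10e^{-10t}$. This is negative at $t=0.1$.

### 6.2. First-order reaction networks

Suppose that molecules are produced as species $A_1$, then convert and decay independently at constant rates, and all eventually decay. Let $g_k(t)$ be the probability that a molecule of age $t$ belongs to a species $A_k$ that can be reached from $A_1$.

The count of $A_k$ satisfies (2.1), with $\int g_k$ in place of $\mathbb ES$ and with $R$ having density $g_k/\int g_k$. This density is positive on $(0,\infty)$. The sufficiency proof in Section 3, Section 4, and Case 1 of Section 5 use nothing more. Hence the count of $A_k$ is monotone in every environment if and only if it is so in every birth–death environment, if and only if $g_k/\int g_k$ is self-decomposable.

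As an example, take a pathway $A_1\rightleftharpoons\cdots\rightleftharpoons A_\ell$, with decay allowed at any stage. Its rate matrix is tridiagonal, with real negative eigenvalues $-\theta_i$, and the Laplace transform of $g_\ell$ is proportional to $\prod_i(s+\theta_i)^{-1}$. Then $R$ is a sum of independent exponential variables. The count of the end product is thus monotone in every environment.

### 6.3. Constant lifetimes

Condition 3 of Theorem 3.1 has no counterpart in Theorem 5.1. Constant lifetimes fail the convex order for some birth–death background, but the generating function never shows it.

**Proposition 6.2.** *Let $S$ be constant, and let $\lambda(t)=\lambda_{J(t)}$ be a Markov environment whose chain $J$ is reversible. Then $\mathbb Ez^{M_c}$ is nonincreasing in $c$ for every real $z$.*

*Proof.* Take $S=1$ and $V_i=(z-1)\lambda_i$. Then
$$G(c):=\mathbb Ez^{M_c}=\mathbb E\exp\Big(\frac1c\int_0^cV_{J(t)}\,{\rm d}t\Big).$$
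Since $Q$ may be rescaled, it suffices to prove $G'(1)\le0$.

The matrix $H=Q+{\rm diag}(V)$ is self-adjoint in $L^2(\pi)$, and $G(1)=\langle\mathbf 1,e^H\mathbf 1\rangle$. Put $\psi=e^{H/2}\mathbf 1/\sqrt{G(1)}$ and $I=\sum_i\pi_i\psi_i^2\log\psi_i^2$. Let $\mathbb P^*$ be the law of $J$ on $[0,1]$ tilted by $\exp(\int_0^1V_{J(t)}{\rm d}t)/G(1)$. Differentiation gives
$$\frac{G'(1)}{G(1)}=\langle\psi,H\psi\rangle-\mathbb E^*\!\int_0^1V_{J(t)}\,{\rm d}t .$$

Under $\mathbb P^*$, the state $J(\frac12)$ has law $(\pi_i\psi_i^2)$. The relative entropy of $\mathbb P^*$ with respect to $\mathbb P$ is therefore at least $I$. In other words,
$$\mathbb E^*\!\int_0^1V_{J(t)}\,{\rm d}t\ge\log G(1)+I .$$

Next, as in the Donsker–Varadhan lower bound, consider the stationary chain with rates $q_{ij}\psi_j/\psi_i$. It is reversible for $(\pi_i\psi_i^2)$, and its relative entropy on $[0,1]$ with respect to $\mathbb P$ is $I-\langle\psi,Q\psi\rangle$. The Gibbs variational inequality gives
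$$\log G(1)\ge\langle\psi,H\psi\rangle-I .$$
The last three displays yield $G'(1)\le0$. ∎

## References

[1] D. Anderson, J. Blom, M. Mandjes, H. Thorsdottir, and K. De Turck. A functional central limit theorem for a Markov-modulated infinite-server queue. *Methodol. Comput. Appl. Probab.*, 18:153–168, 2016.

[2] N. Bäuerle and T. Rolski. A monotonicity result for the workload in Markov-modulated queues. *J. Appl. Probab.*, 35:741–747, 1998.

[3] L. Bondesson. *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer, New York, 1992.

[4] C.-S. Chang, X. Chao, and M. Pinedo. Monotonicity results for queues with doubly stochastic Poisson arrivals: Ross's conjecture. *Adv. Appl. Probab.*, 23:210–228, 1991.

[5] M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, New York, 1984.

[6] S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.*, 23:1779–1801, 1995.

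[7] E. Lehmann. Comparing location experiments. *Ann. Statist.*, 16:521–533, 1988.

[8] N. Miyoshi. A note on bounds and monotonicity of spatial stationary Cox shot noises. *Probab. Engrg. Inform. Sci.*, 18:561–571, 2004.

[9] N. Miyoshi and T. Rolski. Ross-type conjectures on monotonicity of queues. *Aust. N. Z. J. Stat.*, 46:121–131, 2004.

[10] T. Rolski. Queues with non-stationary input stream: Ross's conjecture. *Adv. Appl. Probab.*, 13:603–618, 1981.

[11] S. Ross. Average delay in queues with non-stationary Poisson arrivals. *J. Appl. Probab.*, 15:602–609, 1978.

[12] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

[13] R. Schilling, R. Song, and Z. Vondraček. *Bernstein Functions*, 2nd ed. De Gruyter, Berlin, 2012.

[14] Y. Shmalo. Finite-state counterexamples to Ross's second queueing conjecture. arXiv:2609.25084, 2026.

[15] F. Steutel and K. van Harn. *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker, New York, 2004.

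[16] D. Widder. *The Laplace Transform*. Princeton University Press, 1941.
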